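# Random pure states: joint fluctuations of entanglement across different cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the entanglement entropies of different subsystems of one Haar-random pure state fluctuate together. For two disjoint or nested subsystems we obtain the covariance of their von Neumann entropies exactly, in all finite dimensions, as an explicit series. This extends the Vivo–Pato–Oshanin variance formula from one cut to two, and gives the two-point function of the Page curve and the variance of the mutual information. For the same pairs, no functions of the two entanglement spectra are more strongly correlated than the purities. We then treat any family of $p$ cuts, overlapping or not, whose sides all have dimension at least $N$. Their rescaled entropies jointly follow an explicit Gaussian field, with error $O(N^{-1/4}\ln 2p)$ in the probabilities of boxes. For $n$ qudits of fixed dimension, it follows that the least entangled subsystem of size $m\le n/2$ obeys a Gumbel law when $m/\ln\ln n\to\infty$. For even $n$, the largest deviation from the Page curve over all subsystems is asymptotically $\sqrt{n\ln 2/(2D)}$, where $D$ is the total dimension.

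## I. Introduction

A vector drawn uniformly from the unit sphere is the standard model of a generic quantum state. Eigenstates of chaotic Hamiltonians, outputs of random circuits and evaporating black holes are all compared with it, usually through the von Neumann entropy $S_A$ of a subsystem $A$.

Much is known for one subsystem. The mean purity goes back to Lubkin [1] and the mean entropy to Page [2]. Vivo, Pato and Oshanin [3] argued that averages are not enough. They proposed a closed formula for the variance of $S_A$, which Wei [4] proved; see also [5]. Higher cumulants can now be generated recursively [6], and the tails have been studied by Coulomb gas methods [7]. All these results rest on the joint density of the Schmidt eigenvalues across a single cut.

Many quantities of interest involve several cuts of the same state. The mutual information combines three entropies. The Page curve is the mean of a random curve indexed by nested subsystems. The weakest cut of a state is a minimum over exponentially many entropies. Single-cut formulas give the mean mutual information [8], but not its variance.

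Less is known here. Covariances of purities can be computed because the purity is a polynomial [9,10]. The joint law of the spectra of disjoint subsystems can be generated algorithmically for given dimensions [11]. Limiting mixed moments of overlapping reduced density matrices were found in [12]. Concentration of measure bounds all the entropies simultaneously [13]. To our knowledge, neither the covariance of two different von Neumann entropies nor their joint limit law has been determined.

In this paper we work without a joint eigenvalue density. We expand each entropy in Wick polynomials of the amplitudes of the state, which form one basis for all cuts. Only Schur functions of hook shape appear, and their overlaps between two cuts can be evaluated. This leads to an exact covariance formula for disjoint or nested subsystems (Theorem 1). For the same pairs, a convexity argument shows that the purities attain the maximal correlation between the two spectra (Theorem 2).

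For arbitrary cuts with large sides, each term of the expansion is close to a sum over cycles of amplitudes. Counting the cycles that two cuts share gives the covariance of a Gaussian field. We prove that this field approximates the entropies even when the number of cuts is exponential in the number of parties (Theorem 3). The law of the least entangled cut follows (Theorem 4).

Section II fixes the notation and Sec. III derives the expansion. Sections IV and V contain the exact results for two cuts. Sections VI and VII treat many cuts, and Sec. VIII concludes. Two technical computations are placed in the Appendices.

## II. The model and definitions

### A. Cuts

Let $|\Psi\rangle$ be uniform on the unit sphere of $\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, with all $d_i\ge2$ and $D=\prod_i d_i$. For $A\subset\{1,\dots,n\}$ put $d_A=\prod_{i\in A}d_i$. A *cut* is a nonempty proper subset $A$, identified with its complement $\bar A$. We write

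$$N_A=\min(d_A,d_{\bar A}),\qquad M_A=\max(d_A,d_{\bar A}),\qquad \gamma_A=N_A/M_A .$$

The reduced density matrix $\rho_A$ has $N_A$ nonzero eigenvalues $\lambda^A=(\lambda_i)$. The entropy is $S_A=-\sum\lambda_i\ln\lambda_i$ and the purity is $\Sigma_A=\sum\lambda_i^2$. By [3,4], $\operatorname{Var}S_A=\mathcal V(N_A,M_A)$, where

$$\mathcal V(N,M)=-\psi^{(1)}(NM+1)+\frac{N+M}{NM+1}\psi^{(1)}(M)-\frac{(N+1)(N+1+2M)}{4M^2(NM+1)} \tag{1}$$

and $\psi^{(1)}$ is the trigamma function.

Two cuts *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $\bar A\cap\bar B$ are all nonempty. If they do not cross, we can pass to complements and make $A$ and $B$ disjoint. This covers nested subsystems. For disjoint $A$ and $B$ we always write

$$a=d_A,\qquad b=d_B,\qquad c=D/(ab)\ge1 .$$

The letter $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$.

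### B. Gaussian representation

Let $z\in\mathcal H$ have independent standard complex Gaussian entries, and put $R=|z|^2$. Then $\Psi=z/\sqrt R$ is uniform and independent of $R$, which is Gamma distributed with shape $D$. The matrix $W_A=R\rho_A$ is a Wishart matrix. Define $T_A=\operatorname{Tr}W_A\ln W_A$, $J=R\ln R$ and

$$F_A=R\,(\mathbb ES_A-S_A)=T_A-J+R\,\mathbb ES_A. \tag{2}$$

By independence, $\mathbb E F_AF_B=D(D+1)\operatorname{Cov}(S_A,S_B)$, and $F_A$ is orthogonal to every function of $R$.

We use the Wiener chaos decomposition [14]. If $f$ is a homogeneous polynomial in $z,\bar z$, its Wick ordering ${:}f{:}$ is the unique polynomial that differs from $f$ by terms of lower degree and is orthogonal to all polynomials of lower degree. Different Wick monomials are orthogonal. A square-integrable function invariant under $z\mapsto e^{i\theta}z$ is an orthogonal sum $f=\sum_{k\ge0}f^{(k)}$, where $f^{(k)}$ is a Wick polynomial of degree $k$ in $z$ and degree $k$ in $\bar z$. The projections $f\mapsto f^{(k)}$ commute with unitary transformations of $z$.

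By invariance under unitaries on the two sides of the cut, $F_A^{(0)}$ and $F_A^{(1)}$ are functions of $R$. They therefore vanish. For $k\ge2$ we have $T_A^{(k)}=F_A^{(k)}+J^{(k)}$, and the two terms are orthogonal because $J^{(k)}$ is a function of $R$. Differentiating $\mathbb ER^s=\Gamma(D+s)/\Gamma(D)$ gives

$$\sum_{k\ge2}\|J^{(k)}\|^2=\operatorname{Var}J-\frac{\operatorname{Cov}(J,R)^2}{D}=D(D+1)\psi^{(1)}(D+1)-D\le1. \tag{3}$$

Hence, for any two cuts,

$$\operatorname{Cov}(S_A,S_B)=\frac1{D+1}-\psi^{(1)}(D+1)+\frac1{D(D+1)}\sum_{k\ge2}\mathbb E\,T_A^{(k)}T_B^{(k)} . \tag{4}$$

The series converges absolutely by the Cauchy–Schwarz inequality.

## III. Expansion of the entropy in hook Schur functions

### A. Symmetric functions

Let $\mathsf p_r,\mathsf h_r,\mathsf e_r,\mathsf s_\mu$ be the power sums and the complete, elementary and Schur symmetric functions [15]. For a partition $\mu$ put $[x]_\mu=\prod_{(i,l)\in\mu}(x+l-i)$. For fixed $k$ the hooks are $\mu_j=(k-j,1^j)$ with $0\le j<k$, and

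$$[x]_{\mu_j}=(x-j)(x-j+1)\cdots(x-j+k-1).$$

Pieri's rule gives $\mathsf h_{k-j}\mathsf e_j=\mathsf s_{\mu_j}+\mathsf s_{\mu_{j-1}}$, with $\mathsf s_{\mu_{-1}}=\mathsf s_{\mu_k}=0$. Thus the part of degree $k$ of

$$\mathsf H(u,v)=\sum_{i,j\ge0}(-1)^ju^iv^j\,\mathsf h_i\mathsf e_j=\exp\sum_{r\ge1}\frac{u^r-v^r}{r}\,\mathsf p_r \tag{5}$$

equals $(u-v)\sum_j(-1)^ju^{k-1-j}v^j\mathsf s_{\mu_j}$. Setting $u=e^t$, $v=e^{-t}$ and comparing the orders $t$ and $t^2$, we get

$$\sum_{j<k}(-1)^j\mathsf s_{\mu_j}=\mathsf p_k,\qquad \sum_{j<k}(-1)^j(k-1-2j)\,\mathsf s_{\mu_j}=\sum_{i=1}^{k-1}\mathsf p_i\mathsf p_{k-i}. \tag{6}$$

Let $\langle\cdot,\cdot\rangle$ be the scalar product that makes the Schur functions orthonormal. Let $\epsilon_c$ be the algebra map $\mathsf p_r\mapsto c\,\mathsf p_r$, and put $\langle f,g\rangle_c=\langle f,\epsilon_cg\rangle$. For partitions $\mu,\nu$ of $k$,

$$\langle \mathsf s_\mu,\mathsf s_\nu\rangle_c=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\chi_\mu(\pi)\chi_\nu(\pi)\,c^{\#\pi},$$

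where $\chi_\mu$ is the irreducible character and $\#\pi$ is the number of cycles. The exponential form in (5) gives

$$\langle \mathsf H(u,v),\mathsf H(u',v')\rangle_c=\left[\frac{(1-uv')(1-vu')}{(1-uu')(1-vv')}\right]^c. \tag{7}$$

This is the standard generating function for Kronecker products of hooks; compare [16].

### B. One cut

**Lemma 1.** *Consider a cut with dimensions $N\le M$. The polynomials $\Phi_\mu={:}\mathsf s_\mu(W){:}$, for $\mu$ with at most $N$ rows, are orthogonal, and $\|\Phi_\mu\|^2=[N]_\mu[M]_\mu$. For $k\ge2$,*

$$T^{(k)}=\frac{(-1)^k}{k(k^2-1)}\sum_{j<\min(k,N)}\frac{(-1)^j\,y_j}{[M]_{\mu_j}}\,\Phi_{\mu_j},\qquad y_j=(k+1)M-(k-1)N+k-1-2j. \tag{8}$$

*Proof.* The nonzero eigenvalues of $W$ have density proportional to $\prod_{i<l}(x_i-x_l)^2\prod_i w(x_i)$, where $w(x)=x^\alpha e^{-x}$ and $\alpha=M-N$. Let $P_q$ be the monic orthogonal polynomials for $w$. Their squared norms are $q!\,(q+\alpha)!$. The multivariate Laguerre polynomials [17]

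$$\det[P_{\mu_i+N-i}(x_l)]\big/\det[P_{N-i}(x_l)]$$

form an orthogonal basis of the symmetric square-integrable functions, with squared norms $[N]_\mu[M]_\mu$.

Each of them equals $\mathsf s_\mu$ plus terms of lower degree, and is orthogonal to all symmetric polynomials of lower degree. Averaging over $U(N)\times U(M)$ shows that it is orthogonal to all polynomials in $z,\bar z$ of degree below $2|\mu|$. It therefore equals $\Phi_\mu$.

Put $f(x)=x\ln x$ and expand $fP_q=\sum_r f_{rq}P_r$. Multiplying $\det[P_{N-i}(x_l)]$ by $T=\sum_lf(x_l)$ gives a sum of $N$ determinants, in each of which one row $P_q$ is replaced by $fP_q$. Only the terms $r=q$ and $r\ge N$ survive.

The terms $r=q$ contribute a constant. If $q=N-1-j$ and $r=q+k\ge N$, moving the new row to the top gives $(-1)^jf_{rq}\Phi_{\mu_j}$. Appendix A shows that $f_{rq}=(-1)^ky_j/\big(k(k^2-1)[M]_{\mu_j}\big)$ for $k\ge2$. ∎

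### C. Two disjoint subsystems

**Lemma 2.** *For disjoint $A,B$ and partitions $\mu,\nu$ of $k$,*

$$\mathbb E\big[{:}\mathsf s_\mu(W_A){:}\;{:}\mathsf s_\nu(W_B){:}\big]=[a]_\mu[b]_\nu\,\langle \mathsf s_\mu,\mathsf s_\nu\rangle_c. \tag{9}$$

*Proof.* Let $O_\mu=\frac1{k!}\sum_\sigma\chi_\mu(\sigma)\sigma$ act by permuting the $k$ copies of $A$ in $\mathcal H^{\otimes k}$. Let $O'_\nu$ act in the same way on the copies of $B$. Frobenius' formula gives $\mathsf s_\mu(W_A)=\langle z^{\otimes k},O_\mu z^{\otimes k}\rangle$, and likewise for $B$.

Both operators commute with the permutations $\pi$ of the $k$ copies of $\mathcal H$. In a product of two Wick polynomials, only contractions between the two factors contribute. The left side of (9) is therefore $k!\sum_\pi\operatorname{Tr}(O_\mu O'_\nu\pi)$.

This trace factorizes over $A$, $B$ and the remaining parties. By Schur–Weyl duality the factors are $\chi_\mu(\pi)[a]_\mu/k!$, $\chi_\nu(\pi)[b]_\nu/k!$ and $c^{\#\pi}$. Summing over $\pi$ gives (9). ∎

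## IV. The covariance of two von Neumann entropies

### A. Exact formula

Let $(x)_i$ denote the rising factorial. For $N\le M$ define

$$\omega_{i,j}(N,M)=\frac{(N+1)_i\,(1-N)_j}{(M)_i\,(-M)_j}\quad(j<N),\qquad \omega_{i,j}(N,M)=0\quad (j\ge N).$$

Up to exchanging $A$ and $B$, the two cases below cover all pairs of cuts that do not cross.

**Theorem 1.** *Let $A$ and $B$ be disjoint, so that $D=abc$.*

*(i) If $b\ge ac$, then*

$$\operatorname{Cov}(S_A,S_B)=c^2\,\mathcal V(a,bc)-(c^2-1)\,\mathcal U(a,bc), \tag{10}$$

*where $\mathcal V$ is given by (1) and*

$$\mathcal U(N,M)=-\psi^{(1)}(NM+1)+\frac1{NM+1}\left[1+M\sum_{k\ge2}\frac{\omega_{k,0}(N,M)-\omega_{0,k}(N,M)}{k^2(k-1)^2(k+1)}\right].$$

*(ii) If $a\le bc$ and $b\le ac$, then*

$$\operatorname{Cov}(S_A,S_B)=\frac1{D+1}-\psi^{(1)}(D+1)+\frac D{D+1}\sum_{k\ge2}\frac{Q_k}{k^2(k^2-1)^2}, \tag{11}$$

*where*

$$Q_k=\sum_{k_1+k_2+k_3+k_4=k}\frac{(c)_{k_1}(-c)_{k_2}(-c)_{k_3}(c)_{k_4}}{k_1!\,k_2!\,k_3!\,k_4!}\;\omega_{k_1+k_2,\,k_3+k_4}(a,bc)\;\omega_{k_1+k_3,\,k_2+k_4}(b,ac). \tag{12}$$

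*Proof.* Fix $k\ge2$ and define the symmetric function

$$\phi_A=\frac1D\sum_{j<\min(k,N_A)}(-1)^j\,y^A_j\,\frac{[a]_{\mu_j}}{[M_A]_{\mu_j}}\,\mathsf s_{\mu_j},$$

where $y_j^A$ is the coefficient in (8) for the cut $A$. Define $\phi_B$ in the same way, with $b$ in place of $a$. By (4), (8) and (9), formula (11) holds in all cases with $Q_k=\langle\phi_A,\phi_B\rangle_c$.

In both cases $A$ is the smaller side of its cut, with $N=a$ and $M=bc$. The coefficients of $\phi_A$ are then first differences of $\omega=\omega(N,M)$. Indeed, for $j<\min(k,N)$ and $i=k-1-j$,

$$\omega_{i+1,j}-\omega_{i,j+1}=\omega_{i,j}\left(\frac{N+1+i}{M+i}-\frac{N-1-j}{M-j}\right)=\frac{\omega_{i,j}\,y_j}{(M+i)(M-j)}=\frac{y_j\,[N]_{\mu_j}}{D\,[M]_{\mu_j}} .$$

For $j\ge N$ the difference vanishes. Pieri's rule now gives

$$\phi_A=\sum_{i+j=k}(-1)^j\,\omega_{i,j}(a,bc)\,\mathsf h_i\mathsf e_j. \tag{13}$$

In case (ii) the same representation holds for $\phi_B$, with $\omega(b,ac)$. Expanding the four factors of (7) by the binomial theorem gives (12).

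In case (i) we have $N_B=ac$ and $M_B=b$, so

$$D\phi_B=\sum_{j<\min(k,ac)}(-1)^j\big[(k+1)b-(k-1)ac+k-1-2j\big]\,\mathsf s_{\mu_j}.$$

We may extend this sum to all $j<k$, because $\langle\phi_A,\mathsf s_{\mu_j}\rangle_c=0$ for $j\ge ac$. To see this, apply Lemma 2 with $b$ replaced by any dimension at least $k$. The left side of (9) vanishes because $W_B$ has rank at most $ac$. The factor $[b]_{\mu_j}$ is nonzero, and so is $[a]_\mu$ for every hook $\mu$ in $\phi_A$.

After this extension, (6) gives

$$D\,\epsilon_c\phi_B=(k+1)M\,\mathsf p_k+c^2\Big[\sum_{i=1}^{k-1}\mathsf p_i\mathsf p_{k-i}-(k-1)N\,\mathsf p_k\Big].$$

Since $\phi_A$ depends only on $N$ and $M$, the covariance is an affine function of $c^2$ at fixed $N$ and $M$. At $c=1$ the two cuts coincide, and its value is $\mathcal V(N,M)$.

By (13), $\langle\phi_A,\mathsf p_k\rangle=\omega_{k,0}-\omega_{0,k}$. The value of the affine function at $c^2=0$ is therefore $\mathcal U(N,M)$. The series for $\mathcal U$ converges because $\omega_{k,0}\le1+k/N$. This proves (10). ∎

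### B. The Page curve and the mutual information

For nested subsystems $A\subset A'$, take $B=\overline{A'}$, so that $c=d_{A'}/d_A$. Case (i) applies when $d_{A'}\le\sqrt D$, that is, before the Page time. There the covariance is an affine function of $d_{A'}^2$. Case (ii) applies when the two subsystems lie on opposite sides of the Page time.

For disjoint $A$ and $B$, no two of the cuts in $I(A{:}B)=S_A+S_B-S_{A\cup B}$ cross. Equation (1) and Theorem 1 therefore give the exact variance of the mutual information in all dimensions.

For three qubits, $a=b=c=2$, Eq. (12) becomes

$$Q_k=\frac{9(k+1)}{(k+3)^2}-\frac{9k}{(k+2)(k+3)}+\frac{9(3k-2)}{8(k+2)^2}.$$

Partial fractions show that the series in (11) sums to $7/512$. Hence

$$\operatorname{Cov}(S_A,S_B)=\tfrac{71}{576}-\psi^{(1)}(9)\approx0.005752,\qquad \operatorname{Var}I(A{:}B)\approx0.03173 .$$

The correlation coefficient of the two entropies is about $0.399$. The next section shows that no pair of spectral quantities can exceed $2/5$ in this system.

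## V. Purity and the maximal correlation

**Theorem 2.** *Let $A$ and $B$ be disjoint. For all nonconstant, square-integrable real functions $f$ and $g$ of the two spectra,*

$$\big|\operatorname{Corr}\big(f(\lambda^A),g(\lambda^B)\big)\big|\le\theta:=c\sqrt{\frac{(a^2-1)(b^2-1)}{(a^2c^2-1)(b^2c^2-1)}}\le\frac1c .$$

*The value $\theta$ is attained by the purities.*

The bound covers all Rényi entropies, the Schmidt number $1/\Sigma_A$ and the extreme eigenvalues. The proof is of Perron–Frobenius type. Conditional expectations that preserve polynomial degree were used in a similar way for the Kac walk [18]. A related angle in the unitary group of three qubits was computed in [19].

*Proof.* Regard $f$ and $g$ as symmetric functions on the probability simplices with $N_A$ and $N_B$ coordinates. Let $\mathcal Kg=\mathbb E[g(\lambda^B)\mid\lambda^A]$. Its adjoint $\mathcal K^*$ is the conditional expectation in the other direction. We must find the norm of $\mathcal K$ on functions of mean zero.

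The Schmidt decomposition across $A$ gives

$$\rho_B=\sum_{i\le N_A}\lambda_i\operatorname{Tr}_{\mathbb C^c}|v_i\rangle\langle v_i| ,$$

where $(v_i)$ is a uniform orthonormal family in $\mathbb C^b\otimes\mathbb C^c$, independent of $\lambda^A$. For a fixed family, $\rho_B$ is linear in $\lambda^A$. It is also supported on a fixed subspace of dimension at most $\min(b,cN_A)\le N_B$.

A symmetric polynomial in the eigenvalues of a Hermitian matrix is a polynomial in its entries. A symmetric convex function of the eigenvalues is a convex function of the matrix [20]. Averaging over the family, we see that $\mathcal K$ maps polynomials to polynomials without raising the degree, and maps convex functions to convex functions. The same holds for $\mathcal K^*$. In particular, $\mathcal K^*\mathcal K$ has a complete orthogonal system of polynomial eigenfunctions.

The unitary average of $\rho_{\bar A}^{\otimes2}$ is a combination of the identity and the swap, determined by $\operatorname{Tr}\rho_{\bar A}=1$ and $\operatorname{Tr}\rho_{\bar A}^2=\Sigma_A$. This gives

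$$\mathcal K\Sigma_B=\frac{c(b^2-1)\Sigma_A+b(c^2-1)}{b^2c^2-1},$$

and the same formula with $A$ and $B$ exchanged. The centered purity is thus an eigenfunction of $\mathcal K^*\mathcal K$ with eigenvalue $\theta^2$, and $\operatorname{Corr}(\Sigma_A,\Sigma_B)=\theta$.

Suppose that $g$ is a polynomial eigenfunction with mean zero and eigenvalue $\eta>\theta^2$. The Hessian of $\Sigma_B$ is constant and positive definite. So, for large $L$, both $L\Sigma_B+g$ and $L\Sigma_B-g$ are convex on the simplex. Applying $\mathcal K^*\mathcal K$ a total of $t$ times shows that $L\theta^{2t}\Sigma_B\pm\eta^tg$ are convex.

Divide by $\eta^t$ and let $t\to\infty$. Both $g$ and $-g$ are convex, so $g$ is affine. A symmetric affine function on the simplex is constant, and hence $g=0$. The required norm is therefore $\theta$. ∎

## VI. The joint distribution of many entropies

### A. The Gaussian field

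We now allow cuts to cross. For $k\ge2$ and $0<\gamma\le1$ put

$$\beta_k(\gamma)=\frac{\gamma^{k/2-1}}{\sqrt k}\left(\frac1{k-1}-\frac\gamma{k+1}\right).$$

Collecting powers of $\gamma$ shows that $\sum_k\beta_k(\gamma)^2=(2-\gamma)/4$. The bracket equals $\frac{1-\gamma}{k-1}+\frac{2\gamma}{k^2-1}$, and $\gamma^{k/2-1}(1-\gamma)\le2/k$. Hence $0\le\beta_k(\gamma)\le Ck^{-5/2}$ uniformly in $\gamma$.

For two cuts let $\delta=d_{A\triangle B}$ be the dimension of the symmetric difference, and define

$$\kappa_k(A,B)=\frac{\delta^{1-k}+(D/\delta)^{1-k}}{1+D^{1-k}},\qquad \Gamma(A,B)=\sum_{k\ge2}\beta_k(\gamma_A)\,\beta_k(\gamma_B)\,\kappa_k(A,B). \tag{14}$$

Each $\kappa_k$ is a correlation kernel. Indeed, $\prod_{i\in A\triangle B}d_i^{1-k}$ is a tensor product of positive $2\times2$ matrices, so it is the covariance of a Gaussian field $\eta_k$ on subsets. Then $\kappa_k$ is the correlation of $\eta_k(A)+\eta_k(\bar A)$. Let $(G_A)$ be the centered Gaussian field with covariance $\Gamma$. Its variances $(2-\gamma_A)/4$ lie in $[1/4,1/2]$.

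**Theorem 3.** *Let $\mathcal A$ be any family of $p$ cuts with $N_A\ge N$ for all $A\in\mathcal A$. Put $Y_A=M_A(\mathbb ES_A-S_A)$. Then*

$$|\mathbb EY_AY_B-\Gamma(A,B)|\le CN^{-1/2}\qquad(A,B\in\mathcal A), \tag{15}$$

*and, for every product of intervals $\mathcal R\subset\mathbb R^{\mathcal A}$,*

$$|\mathbb P(Y\in\mathcal R)-\mathbb P(G\in\mathcal R)|\le CN^{-1/4}\ln(2p). \tag{16}$$

*The constant does not depend on the number of parties, their dimensions or the ratios $\gamma_A$.*

For example, two balanced cuts with $\delta$ fixed and $D\to\infty$ have limiting correlation

$$16\sum_{k\ge2}\frac{\delta^{1-k}}{k(k^2-1)^2}.$$

Exchanging two qubits across a balanced cut gives $\delta=4$, and the correlation drops to about $0.228$.

Cycle sums like those below underlie the known description of the fluctuations of one Wishart matrix [21]. Correlated Gaussian fields were found for overlapping submatrices in [22]. Here all the matrices have the same entries, arranged in different ways.

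We work with $Z_A=F_A/N_A=(R/D)Y_A$. The following bounds are proved in Appendix B. Derivatives are taken with respect to the real and imaginary parts of $z$.

**Lemma 3.** *For every cut and every $q\ge1$,*

$$\mathbb E|\nabla Z_A|^2\le4,\qquad \big\|\,|\nabla^2Z_A|_{\rm op}\big\|_q\le C\,\frac{q+\ln N_A}{N_A}.$$

The standard identity $\mathbb E|\nabla f|^2=4\sum_kk\|f^{(k)}\|^2$ then gives

$$\sum_kk\,\|Z_A^{(k)}\|^2\le1. \tag{17}$$

In particular $\|Y_A\|\le\|Z_A\|\le1$. In proving Theorem 3 we may therefore assume that $N$ is large.

### B. Counting common cycles: proof of (15)

Write a basis label of $\mathcal H$ as $x=(i,l)$, where $i$ belongs to $A$ and $l$ to $\bar A$. Given $x_t=(i_t,l_t)$ for $t\in\mathbb Z/k\mathbb Z$, put $x'_t=(i_{t+1},l_t)$. Then

$$\operatorname{Tr}W_A^k=\sum_{x_1,\dots,x_k}\prod_tz_{x_t}\bar z_{x'_t}. \tag{18}$$

Call a monomial in (18) an *$A$-cycle* if the $i_t$ are distinct and the $l_t$ are distinct. For $k\ge2$ it involves $2k$ different entries of $z$, so it is a Wick monomial of norm one. It occurs exactly $k$ times in (18).

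The set of $A$-cycles is closed under conjugation and is unchanged when $A$ is replaced by $\bar A$. Define the real random variable

$$\xi_k^A=\sqrt{k/D^k}\ \sum(\text{all distinct $A$-cycles of length }k).$$

Let $2\le k\le k_0=\lfloor\sqrt N\rfloor$. In this range $[N_A]_{\mu_j}/N_A^k$ and $[M_A]_{\mu_j}/M_A^k$ are both $1+O(k^2/N)$. So is the ratio of $y_j$ to $(k+1)M_A-(k-1)N_A$. Lemma 1 therefore gives

$$\frac{T_A^{(k)}}{N_A}=\frac{(-1)^k\beta_k(\gamma_A)}{\sqrt{kD^k}}\sum_{j<k}(-1)^j\big(1+O(k^2/N)\big)\Phi_{\mu_j},\qquad\|\Phi_{\mu_j}\|^2=D^k\big(1+O(k^2/N)\big), \tag{19}$$

where the error terms are deterministic.

By (6), $\sum_j(-1)^j\Phi_{\mu_j}={:}\operatorname{Tr}W_A^k{:}$. Thus ${:}\operatorname{Tr}W_A^k{:}/\sqrt{kD^k}$ has squared norm $1+O(k^2/N)$. Its orthogonal projection onto the span of the $A$-cycles is $\xi_k^A$, and

$$\|\xi_k^A\|^2=\prod_{t<k}(1-t/N_A)(1-t/M_A)=1+O(k^2/N).$$

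The remaining part has squared norm $O(k^2/N)$. Combining this with (3), (19) and $\beta_k\le Ck^{-5/2}$, we obtain

$$\sum_{k=2}^{k_0}\big\|Z_A^{(k)}-(-1)^k\beta_k(\gamma_A)\,\xi_k^A\big\|^2\le C/N .$$

By (17), the orders $k>k_0$ contribute at most $1/k_0$ to $\mathbb EZ_AZ_B$. Hence

$$\mathbb EZ_AZ_B=\sum_{k=2}^{k_0}\beta_k(\gamma_A)\beta_k(\gamma_B)\,\mathbb E\xi_k^A\xi_k^B+O(N^{-1/2}). \tag{20}$$

Now $\mathbb E\xi^A_k\xi^B_k$ is $k/D^k$ times the number of common cycles. Equivalently, it is the probability that the monomial in (18) is both an $A$-cycle and a $B$-cycle when $x_1,\dots,x_k$ are independent and uniform.

If $A\cap B$ or $\bar A\cap\bar B$ has dimension below $\sqrt N$, then both $A\setminus B$ and $B\setminus A$ have dimension at least $\sqrt N$. Replacing $B$ by $\bar B$ exchanges these two pairs of regions. We may therefore assume that $A\cap B$ and $\bar A\cap\bar B$ both have dimension at least $\sqrt N$.

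Split each label over $A\cap B$, $A\setminus B$, $B\setminus A$ and $\bar A\cap\bar B$:

$$x_t=(e_t,u_t,v_t,f_t),\qquad x'_t=(e_{t+1},u_{t+1},v_t,f_t).$$

Except with probability at most $k^2/\sqrt N$, the $e_t$ are distinct and the $f_t$ are distinct. On this event the monomial is an $A$-cycle. We claim that it is a $B$-cycle exactly when the sequences $(u_t)$ and $(v_t)$ are constant.

In a $B$-cycle, the $B$-parts $(e_{t+1},v_t)$ of the $x'_t$ are a rearrangement of the $B$-parts $(e_t,v_t)$ of the $x_t$. Since the $e_t$ are distinct, this forces $v_t=v_{t+1}$. The $\bar B$-parts force $u_t=u_{t+1}$ in the same way. Conversely, if both sequences are constant, then $x'_t$ has the $B$-part of $x_{t+1}$ and the $\bar B$-part of $x_t$. This proves the claim.

The two sequences are constant with probability $\delta^{1-k}$. Since $D/\delta\ge N$, we have $|\kappa_k(A,B)-\delta^{1-k}|\le2/N$. Therefore

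$$\mathbb E\xi_k^A\xi_k^B=\kappa_k(A,B)+O(k^2/\sqrt N).$$

Insert this in (20) and use $\beta_k\le Ck^{-5/2}$ to get

$$\mathbb EZ_AZ_B=\Gamma(A,B)+O(N^{-1/2}). \tag{21}$$

Finally, $\mathbb EZ_AZ_B=(1+1/D)\,\mathbb EY_AY_B$, which proves (15).

### C. Gaussian approximation: proof of (16)

We follow the method of second-order Poincaré inequalities [23], and use three known results.

1. For a function $f$ of a standard Gaussian vector and $q\ge2$, one has $\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q$ [24].

2. Suppose that a centered vector $Z\in\mathbb R^p$ satisfies $\mathbb E[Z_Bh(Z)]=\sum_A\mathbb E[\tau_{AB}\,\partial_Ah(Z)]$ for all smooth $h$ with bounded derivatives. Let $G$ be centered Gaussian with covariance $\Gamma$ and variances at least $1/4$. Then the probabilities of any box under $Z$ and $G$ differ by at most $C\Delta^{1/2}\ln(2p)$, where $\Delta=\mathbb E\max_{A,B}|\tau_{AB}-\Gamma(A,B)|$. This is Theorem 5.1 of [25], in the form stated in Remark 1.2 of [26]. There $\tau$ is a function of $Z$; conditioning on $Z$ can only decrease $\Delta$.

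3. For such a vector $G$, moving all faces of a box by at most $\varepsilon$ changes its probability by at most $C\varepsilon\sqrt{\ln(2p)}$. This is Nazarov's inequality; see Lemma 2.1 of [26].

We may assume $\ln(2p)\le N^{1/4}$, since (16) is trivial otherwise. Regard $Z_A$ as a function of the real standard Gaussian vector $g=\sqrt2\,z$. This changes the bounds in Lemma 3 only by constants. Let $g'$ be an independent copy of $g$, and put

$$\tau_{AB}=\int_0^1\Big\langle\nabla Z_A(g),\ \mathbb E_{g'}\nabla Z_B\big(tg+\sqrt{1-t^2}\,g'\big)\Big\rangle\,dt .$$

Gaussian integration by parts gives the identity required in item 2, and $\mathbb E\tau_{AB}=\mathbb EZ_AZ_B$.

Take $q=2+\ln p\le3N^{1/4}$. By Lemma 3, $\big\||\nabla^2Z_A|_{\rm op}\big\|_{2q}\le CN^{-3/4}$. Item 1, applied to $|\nabla Z_A|$, gives $\big\||\nabla Z_A|\big\|_{2q}\le C$.

Each term of $\nabla\tau_{AB}$ is a Hessian applied to a gradient. The inequalities of Jensen and Hölder thus give $\big\||\nabla\tau_{AB}|\big\|_q\le CN^{-3/4}$. Using item 1 again,

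$$\|\tau_{AB}-\mathbb E\tau_{AB}\|_q\le CN^{-5/8}.$$

Taking the maximum over $p^2$ pairs costs a factor $p^{2/q}\le e^2$. Together with (21), this gives $\Delta\le CN^{-1/2}$. Item 2 proves (16) with $Z$ in place of $Y$.

It remains to pass to $Y=(D/R)Z$. Since $\operatorname{Var}(R/D)=1/D\le N^{-2}$, we have $|R/D-1|\le N^{-3/4}$ except with probability $N^{-1/2}$. By the bound just proved, $\max_A|Z_A|\le N^{1/2}$ except with probability $CN^{-1/4}\ln(2p)$. On the intersection of these events, $\max_A|Y_A-Z_A|\le2N^{-1/4}$. Item 3 now gives (16), and Theorem 3 is proved. ∎

## VII. The least entangled cut

Let all $d_i$ equal a fixed $d\ge2$, and let $n\to\infty$. For $m\le n/2$, let $\bar S_m$ be the mean entropy of $m$ qudits. Let $p$ be the number of cuts with a side of size $m$. Thus $p=\binom nm$ for $m<n/2$, and $p=\frac12\binom nm$ for $m=n/2$. Put

$$\sigma_m=\frac{\sqrt{2-d^{2m-n}}}{2d^{\,n-m}},\qquad u(x)=\sqrt{2\ln p}+\frac{2x-\ln(4\pi\ln p)}{2\sqrt{2\ln p}} .$$

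**Theorem 4.** *(i) If $m=m(n)\le n/2$ and $m/\ln\ln n\to\infty$, then for every real $x$,*

$$\mathbb P\Big(\min_{|A|=m}S_A\ge\bar S_m-\sigma_m\,u(x)\Big)\longrightarrow\exp(-e^{-x}).$$

*(ii) Along even $n$, with the maximum taken over all cuts,*

$$\sqrt{\frac{2D}{n\ln2}}\ \max_A|S_A-\mathbb ES_A|\longrightarrow1\quad\text{in probability.}$$

For comparison, the concentration inequality of [13] and a union bound give an upper bound of order $n^{3/2}D^{-1/2}$ for the maximum in (ii).

*Proof.* (i) Here $N=d^m$ and $\ln(2p)\le1+m\ln n=o(N^{1/4})$. By Theorem 3, it suffices to find the limit of $\mathbb P(\max_A\hat G_A\le u)$, where $\hat G_A$ is $G_A$ normalized to unit variance and $u=u(x)$.

For $p$ independent standard normal variables the limit is $\exp(-e^{-x})$. Suppose the correlations satisfy $0\le r_{AB}\le3/5$ for $A\ne B$. The normal comparison lemma [27, Sec. 4.2] then bounds the difference from the independent case by

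$$C\sum_{A\ne B}r_{AB}\,e^{-u^2/(1+r_{AB})}. \tag{22}$$

For distinct cuts put $h=\min(|A\triangle B|,\,n-|A\triangle B|)\ge1$. By (14), $0\le r_{AB}\le2^{-h}+2^{-n/2}$. This is at most $3/5$ for large $n$, and at most $2^{1-h}$. Also $e^{-u^2}=O(p^{-2}\ln p)$ for fixed $x$.

Let $\ell=2\log_2\ln p$. Pairs with $h>\ell$ have $r_{AB}\le2/\ln^2p$. They contribute $O(1/\ln p)$ to (22).

Each cut has at most $(n+1)^\ell$ others with $h\le\ell$. These pairs contribute

$$O\big(p\,(n+1)^\ell\,(p^{-2}\ln p)^{5/8}\big).$$

This is $p^{-1/4+o(1)}$ provided that $\ell\ln n=o(\ln p)$. If $m\le\sqrt n$, then $\ln p\ge\frac m2\ln n$ and $\ell\le2\log_2(m\ln n)=o(m)$. If $m>\sqrt n$, then $\ln p\ge(m-1)\ln2$ and $\ell\ln n=O(\ln^2n)$. The condition holds in both cases, so (22) tends to zero.

(ii) The lower bound follows from (i) with $m=n/2$, since then $\sigma_m=1/(2\sqrt D)$ and $\ln p\sim n\ln2$.

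For the upper bound, fix $\varepsilon>0$ and put $t=(1+\varepsilon)\sqrt{n\ln2/(2D)}$. Apply Theorem 3 to all cuts whose smaller side has more than $n/10$ qudits. The error is $O(nd^{-n/40})$. Each $G_A/M_A$ has variance $\gamma_A(2-\gamma_A)/(4D)\le1/(4D)$. The probability that one of these Gaussian variables exceeds $t$ in absolute value is therefore at most $2^{n+1}2^{-(1+\varepsilon)^2n}$, which tends to zero.

For the remaining cuts, (17) gives $\operatorname{Var}S_A\le M_A^{-2}$. For large $n$, Chebyshev's inequality bounds the probability that one of them deviates by more than $t$ by

$$\sum_{m\le n/10}\binom nm d^{\,2m-n}\le2^{n/2}\,2^{-4n/5}\longrightarrow0 .\qquad∎$$

## VIII. Conclusions

We have extended the exact fluctuation theory of random pure states from one cut to two cuts that do not cross. In that setting the covariance of the entropies is explicit in every dimension, and the purities attain the maximal correlation. For arbitrary cuts with large sides, the entropies approximately form a Gaussian field. Its correlations depend only on the dimension ratios of the cuts and the dimension of their symmetric difference. The approximation is strong enough to determine the law of the weakest of exponentially many cuts.

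Two questions about crossing cuts remain open. Our estimate (15) has an absolute error, so it does not resolve correlations smaller than $N^{-1/2}$, and we have no formula as explicit as Theorem 1. We also do not know whether the purities still attain the maximal correlation, because $\rho_B$ is then no longer linear in $\lambda^A$ for fixed Schmidt vectors.

## Appendix A: The coefficients $f_{rq}$

Integrals of this kind also occur in [4]. We include a short derivation.

Let $L_q$ be the Laguerre polynomials for $w=x^\alpha e^{-x}$. Then $P_q=(-1)^qq!\,L_q$ and $g_q=\int L_q^2w=(q+\alpha)!/q!$. We use $(xwL_q')'=-qwL_q$ and $L_r'=-\sum_{i<r}L_i$. For $r>q$, integration by parts gives

$$(r-q)\int L_rL_q\,w\ln x=\int(L_qL_r'-L_rL_q')\,w=-g_q .$$

Now insert the recurrence $xL_q=-(q+1)L_{q+1}+(2q+\alpha+1)L_q-(q+\alpha)L_{q-1}$. For $r=q+k$ with $k\ge2$,

$$\int L_rL_q\,w\,x\ln x=g_q\left[\frac{q+\alpha+1}{k-1}-\frac{2q+\alpha+1}{k}+\frac q{k+1}\right]=g_q\,\frac{2q+(k+1)(\alpha+1)}{k(k^2-1)} .$$

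Passing to monic polynomials and dividing by $r!\,(r+\alpha)!$, we get

$$f_{rq}=(-1)^k\,\frac{(q+\alpha)!}{(r+\alpha)!}\;\frac{2q+(k+1)(\alpha+1)}{k(k^2-1)} .$$

For $q=N-1-j$ the ratio of factorials is $1/[M]_{\mu_j}$, and the last numerator is $y_j$.

## Appendix B: Proof of Lemma 3

Drop the index $A$ and arrange $z$ as an $N\times M$ matrix $X$ with $N\le M$. Then $W=XX^\dagger$ and $\rho=W/R$. Put $\Lambda=-\ln\lambda_{\min}(\rho)$. Since $0\le\mathbb ES\le\ln N\le\Lambda$, we have $|\ln\rho+\mathbb ES|_{\rm op}\le\Lambda$.

*Gradient.* Where $X$ has full rank, (2) gives $\nabla F=2(\ln\rho+\mathbb ES)X$. Hence

$$\mathbb E|\nabla F|^2=4D\,\mathbb E\operatorname{Tr}\rho\,(\ln\rho+\mathbb ES)^2\le4D\,\mathbb E\operatorname{Tr}\rho\ln^2(N\rho).$$

The inequality holds because the constant $s=\mathbb ES$ minimizes $\mathbb E\operatorname{Tr}\rho(\ln\rho+s)^2$.

The elementary bound $x\ln^2x\le(x-1)^2$ gives $\operatorname{Tr}\rho\ln^2(N\rho)\le N\Sigma-1$. Lubkin's formula $\mathbb E\Sigma=(N+M)/(D+1)$ shows that the right side has mean $(N^2-1)/(D+1)$. Thus $\mathbb E|\nabla F|^2\le4N^2$.

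*Hessian.* Let $H$ have Hilbert–Schmidt norm one, and put $W_1=XH^\dagger+HX^\dagger$. In the singular value basis of $X$,

$$\frac{d^2}{dt^2}F(X+tH)\Big|_{t=0}=2\operatorname{Tr}\big[(\ln\rho+\mathbb ES)HH^\dagger\big]+\sum_{i,l\le N}\frac{\ln x_i-\ln x_l}{x_i-x_l}\,|(W_1)_{il}|^2-\frac{(\operatorname{Tr}W_1)^2}{R}.$$

The first term is at most $2\Lambda$ in absolute value. The last quotient lies in $[0,4]$. For the middle sum, use

$$|(W_1)_{il}|^2\le(x_i+x_l)\big(|H_{il}|^2+|H_{li}|^2\big),\qquad (x_i+x_l)\frac{\ln x_i-\ln x_l}{x_i-x_l}=s\coth\frac s2\le2+\Lambda,$$

where $s=\ln(x_i/x_l)$. The sum therefore lies in $[0,4+2\Lambda]$, and $|\nabla^2F|_{\rm op}\le4+4\Lambda$.

*Moments of $\Lambda$.* The matrix $W$ dominates a sum of $L=\lfloor M/N\rfloor$ independent square Wishart matrices. The smallest eigenvalue of each is $\zeta_l/N$, where $\zeta_l$ is a standard exponential variable [28]. Let $\bar\zeta$ be the average of the $\zeta_l$. Then $x_{\min}\ge L\bar\zeta/N\ge D\bar\zeta/(2N^3)$. Writing $\ln_+=\max(\ln,0)$ and using the convexity of $x\mapsto\ln_+(1/x)$, we find

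$$\Lambda\le\ln(2N^3)+\ln_+(R/D)+\frac1L\sum_l\ln_+(1/\zeta_l).$$

Each of the variables $\ln_+(R/D)$ and $\ln_+(1/\zeta_l)$ exceeds $t$ with probability at most $e^{-t}$. Hence $\|\Lambda\|_q\le C(q+\ln N)$. Dividing the bounds for $F$ by $N$ gives the lemma.

Finally, the matrices of deficient rank form an algebraic set of real codimension at least two. Almost every line parallel to a coordinate axis avoids this set, and the derivatives above lie in every $L^q$. They are therefore also the weak derivatives of $F$. This justifies (17) and the Gaussian calculus of Sec. VI C. ∎

## References

[1] E. Lubkin, J. Math. Phys. **19**, 1028 (1978).

[2] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993); S. K. Foong and S. Kanno, *ibid.* **72**, 1148 (1994).

[3] P. Vivo, M. P. Pato and G. Oshanin, Phys. Rev. E **93**, 052106 (2016).

[4] L. Wei, Phys. Rev. E **96**, 022106 (2017).

[5] E. Bianchi and P. Donà, Phys. Rev. D **100**, 105010 (2019).

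[6] Y. Huang and L. Wei, arXiv:2502.05371.

[7] C. Nadal, S. N. Majumdar and M. Vergassola, J. Stat. Phys. **142**, 403 (2011).

[8] Z.-W. Wang, P.-W. Li and S. L. Braunstein, arXiv:2605.29725.

[9] P. Facchi, G. Florio, U. Marzolino, G. Parisi and S. Pascazio, J. Phys. A **43**, 225303 (2010).

[10] K. Mirsohi, arXiv:2608.28914.

[11] M. Christandl, B. Doran, S. Kousidis and M. Walter, Commun. Math. Phys. **332**, 1 (2014).

[12] S. Dartois, L. Lionni and I. Nechita, arXiv:1808.08554.

[13] P. Hayden, D. W. Leung and A. Winter, Commun. Math. Phys. **265**, 95 (2006).

[14] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[15] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).

[16] M. H. Rosas, J. Algebraic Combin. **14**, 153 (2001).

[17] T. H. Baker and P. J. Forrester, Commun. Math. Phys. **188**, 175 (1997).

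[18] E. A. Carlen, M. C. Carvalho and M. Loss, Acta Math. **191**, 1 (2003).

[19] Z. Dong and X. Fan, arXiv:2609.40164.

[20] C. Davis, Arch. Math. **8**, 276 (1957).

[21] T. Kusalik, J. A. Mingo and R. Speicher, J. Reine Angew. Math. **604**, 1 (2007).

[22] A. Borodin, Mosc. Math. J. **14**, 29 (2014); I. Dumitriu and E. Paquette, Random Matrices Theory Appl. **7**, 1850003 (2018).

[23] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009); I. Nourdin, G. Peccati and G. Reinert, J. Funct. Anal. **257**, 593 (2009).

[24] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics **1206** (Springer, 1986), p. 167.

[25] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, Ann. Statist. **50**, 2562 (2022); theorem numbering as in arXiv:1912.10529v1.

[26] X. Fang and Y. Koike, Ann. Appl. Probab. **31**, 1660 (2021); arXiv:2001.10917.

[27] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, 1983).

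[28] A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988).
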